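# Measuring Without Learning: The Sample Complexity of the Volume of a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

How many positive examples are needed to estimate the size of an unknown concept? For convex bodies in $\mathbb R^d$, Eldan (2011) proved that polynomially many uniformly random points do not determine the volume within a constant factor, while the known estimators use at least exponentially many. We close this gap up to a logarithmic factor in the exponent: the sample complexity is $\exp(\widetilde\Theta(\sqrt d))$.

First, we show that $\exp(O(\sqrt d\log d))$ points determine the volume of every convex body within a factor $1\pm 1/\mathrm{poly}(d)$, although learning the body takes $\exp(\Omega(d))$ points. The same bound holds for the normalizing constant of any log-concave function that is observed only at the sampled points. The main tool is a structural result: smoothing the triangular transport map from the Gaussian to a log-concave density yields a nearly low-degree generator whose density is pointwise dominated by a moderate multiple of the target. Second, we show that $\exp(c\sqrt d)$ points cannot estimate the volume even within a factor $\exp(c\sqrt d)$. Our results concern the number of samples; the estimator is not computationally efficient.

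## 1 Introduction

Samples from a distribution do not directly reveal the size of its support, and samples from an unnormalized model do not directly reveal its normalizing constant. These quantities are needed in many places. They appear as the mass of a concept in learning from positive examples, as the survival probability in truncated statistics, and as the evidence in Bayesian model selection.

The basic high-dimensional instance is the volume of a convex body. Given a membership oracle, the volume can be approximated in randomized polynomial time [DFK91]. Such algorithms sample from a sequence of auxiliary bodies that they choose themselves. A statistician who only receives independent points from the body has no such freedom.

Frieze, Jerrum and Kannan [FJK96] raised the problem of learning a convex body from random points, and Goyal and Rademacher [GR09] asked whether at least the volume can be estimated from polynomially many of them. Eldan [Eld11] showed that it cannot. Learning the body is now known to require $\exp(\Omega(d))$ points [KDR20]. To our knowledge, no estimator of the volume with $\exp(o(d))$ points was known, which left the following question open:

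> *How many random points determine the volume of a convex body? Is measuring a body any easier than learning it?*

## 2 The Random Point Model

Throughout, $d\ge2$, logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences. We write $\gamma$ for the standard Gaussian density on $\mathbb R^d$. A convex body is a compact convex set with nonempty interior.

**Definition 1 (Volume Estimation).** An estimator *estimates volume within a factor $A$ from $N$ points* if, for every convex body $K\subset\mathbb R^d$, given $N$ independent uniform points of $K$, it outputs $\widehat V$ such that
$$\mathrm{vol}(K)/A\le \widehat V\le A\,\mathrm{vol}(K)$$
with probability at least $2/3$. The estimator may be randomized and its running time is unrestricted.

Our upper bound applies to a more general problem.

**Definition 2 (Evaluated Samples).** Let $f:\mathbb R^d\to[0,\infty)$ be log-concave with $Z=\int f\in(0,\infty)$, and let $p=f/Z$. An *evaluated sample* is a pair $(X,f(X))$ with $X\sim p$. The goal is to estimate $Z$.

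**Remark (No Queries).** The estimator cannot evaluate $f$ at points of its own choice. When $f=\mathbf 1_K$, every observed value is $1$ and we recover Definition 1. When $f=\pi\mathbf 1_K$ for a known log-concave density $\pi$ and an unknown convex set $K$, the estimator can compute the values itself, and $Z$ is the survival probability $\pi(K)$.

## 3 Main Results

**Result I.** Measuring a convex body takes far fewer samples than learning it.

**Informal Theorem 1** (see Theorem 1). *For $\varepsilon\ge1/\mathrm{poly}(d)$, the integral of any log-concave function on $\mathbb R^d$ can be estimated within a factor $1\pm\varepsilon$ from $\exp(O(\sqrt d\log d))$ evaluated samples. In particular, this many uniform points suffice for the volume of any convex body.*

No smoothness, symmetry or position is assumed. For survival probabilities, the bound does not depend on how small the probability is.

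The estimator also returns a generator. In the uniform case, the generator lands in $K$ with probability at least $1-2\varepsilon$ and spreads its mass over at least an $\exp(-O(\sqrt d\log d))$ fraction of $K$. For comparison, the convex hull of the same sample occupies an $\exp(-\Omega(d))$ fraction in expectation [CTV21].

**Result II.** The exponent $\sqrt d$ is optimal, and below it even a very crude estimate is impossible.

**Informal Theorem 2** (see Theorem 2). *For $C\log d\le L\le\sqrt d$, volume cannot be estimated within a factor $\exp(cd/L)$ from $\exp(cL)$ points.*

Thus, as the logarithm of the sample size grows from $c\sqrt d$ to $C\sqrt d\log d$, the best approximation factor falls from at least $\exp(c\sqrt d)$ to $1+1/\mathrm{poly}(d)$.

**Result III.** The differential entropy of $p=f/Z$ equals $\log Z-\mathbb E\log f(X)$, and $\mathrm{Var}(\log f(X))\le Cd$ [BM11]. So Result I also estimates entropy from $\exp(O(\sqrt d\log d))$ evaluated samples. The function values are essential here.

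**Informal Theorem 3** (see Theorem 3). *Without function values, estimating the entropy of a log-concave density within $\pm1$ requires $\exp(\Omega(d))$ samples.*

### 3.1 Technical Overview

We begin with two natural approaches that do not give Result I.

**Fitting an Ellipsoid.** Polynomially many points determine the covariance. By the slicing theorem [KL25], this gives the volume within a factor $C^d$. The covariance can give no more, since a cube and a ball with equal covariance differ in volume by an exponential factor.

**Learning the Body.** One can estimate $K$ and output the volume of the estimate. This needs $\exp(\Omega(d))$ points [KDR20].

**Our Approach.** For every probability density $h$,
$$\mathbb E_{X\sim \mathrm{Unif}(K)}\,h(X)=\frac{\int_K h}{\mathrm{vol}(K)}\le\frac1{\mathrm{vol}(K)},$$
with equality when $h$ is supported in $K$. This is the identity behind reciprocal importance sampling [GD94]. If also $h\le B/\mathrm{vol}(K)$, then $O(B)$ points estimate the expectation. So it suffices to find a small family of densities such that every body nearly contains a well-spread member. That member may be almost singular with respect to the uniform distribution on $K$, which is why the lower bound for learning does not apply.

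To build the family, write a uniform point of $K$ as $\Phi(g)$, where $g$ is Gaussian and $\Phi$ is the triangular transport map. Let $G$ be the Ornstein–Uhlenbeck smoothing of $\Phi$ at time $s$. Then:

1. $G$ takes values in $K$, because it is an average of points of $K$.
2. The density of $G(g)$ is at most $e^{2sd}/\mathrm{vol}(K)$, because the log-determinant is concave on triangular matrices with positive diagonal.
3. $G$ is close to a polynomial map of degree $O(s^{-1}\log d)$, however irregular $\Phi$ is.

The logarithm of the sample size is therefore $O(sd+s^{-1}\log^2d)$, and we choose $s\approx \log d/\sqrt d$.

For Result II, we construct two random convex bodies. On a region that carries almost all of their volume, the probability that a point belongs to the second body is *exactly* $e^{-\Delta}$ times the probability that it belongs to the first. The factor cancels in the law of a uniform point, but not in the volume. We then show that $\exp(cL)$ points from one such body look almost independent.

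## 4 Related Work

**Volume from Random Points.** Eldan's lower bound [Eld11] is the closest earlier result. It is weaker than $\exp(\Omega(\sqrt d))$; see the discussion in [GR09]. His proof removes random caps from rotation-invariant bodies and matches the radial profiles of two such constructions. We follow that strategy. Our new ingredient is a nonlinear deformation that makes the profiles exactly proportional while preserving convexity. We also use the Poisson representation of max-stable processes [dH84]. Random intersections of halfspaces appear in [Naz03] as well.

For fixed $d$, optimal rates for volume estimation are known [Gay97, BR16]. They give no subexponential dependence on $d$.

**Learning Convex Sets.** Goyal and Rademacher [GR09] proved an $\exp(\Omega(\sqrt d))$ lower bound for learning a body, which [KDR20] improved to $\exp(\Omega(d))$. Log-concave densities can be learned from $(d/\varepsilon)^{O(d)}$ samples [DKS17]. Under Gaussian measure, convex sets can be learned from $d^{O(\sqrt d)}$ examples through low-degree approximation of their indicators [KOS08], and this extends to positive examples when the set has constant mass [KTZ19]. We use the same Hermite truncation, but apply it to a generator of the distribution.

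**Normalizing Constants.** The reciprocal estimator is due to Gelfand and Dey [GD94]. Polanska et al. [PPP+24] choose its auxiliary density by training a normalizing flow and then concentrating it inside the posterior. Lemmas 2 and 3 below give a worst-case guarantee for the existence of a simple auxiliary density of this kind.

**Transport Maps.** The triangular map is due to Rosenblatt [Ros52] and Knothe [Kno57]. The concavity that we exploit also underlies Knothe's proof of the Brunn–Minkowski inequality and the convexity of entropy along transport interpolations and barycenters [McC97, AC11]. Polynomial approximation of triangular maps has been studied for analytic densities [ZM22]. We need no regularity beyond log-concavity.

## 5 An Estimator with Subexponential Sample Complexity

**Theorem 1 (Upper Bound).** *Let $\varepsilon\in(0,1/2]$ and $\Lambda=\sqrt{d\,\log d\,\log(d/\varepsilon)}$. There is an estimator that, given $\varepsilon^{-2}e^{C\Lambda}$ evaluated samples from any log-concave $f$, outputs a number $\widehat Z$ and a probability density $\widehat h$ such that, with probability at least $9/10$,*
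$$|\widehat Z-Z|\le\varepsilon Z\qquad\text{and}\qquad\int\min\{\widehat h,\ e^{C\Lambda}p\}\ge1-2\varepsilon .$$

### 5.1 Background

**Rounding.** Let $C_0=2^{16}$. Call a log-concave density $p$ *round* if
$$\mathbb E_{X\sim p}|X|^2\le3d\qquad\text{and}\qquad p(u)\ge (C_0d)^{-d}\sup p\quad\text{for all }|u|\le1/20 .$$
The next lemma is standard and is proved in Appendix A.

**Lemma 1 (Rounding).** *From $Cd^2$ samples of a log-concave density, one can compute an invertible affine map that makes the density round with probability at least $0.99$.*

**The triangular map.** Let $\Omega$ be the interior of $\{p>0\}$. Changing $p$ on a null set, we assume that $p=0$ outside $\Omega$. Let $p_i$ be the marginal density of the first $i$ coordinates, with $p_0=1$. By Prékopa's theorem, $p_i$ is log-concave. It is positive and continuous on the projection of $\Omega$ and vanishes elsewhere.

Define $\Phi:\mathbb R^d\to\Omega$ recursively. Given $x_j=\Phi_j(g)$ for $j<i$, let $\Phi_i(g)$ be the quantile of the conditional density $p_i(x_{<i},\cdot)/p_{i-1}(x_{<i})$ at level $\Pr[\mathcal N(0,1)\le g_i]$. Then $\Phi(g)\sim p$ when $g\sim\gamma$.

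The coordinate $\Phi_i$ depends only on $g_1,\dots,g_i$. It is continuously differentiable in $g_i$ with $\partial_i\Phi_i>0$, since each conditional density is positive and continuous on an open interval. Differentiating the quantile relations and multiplying them gives
$$p(\Phi(g))\prod_{i=1}^d\partial_i\Phi_i(g)=\gamma(g)\qquad\text{for all }g. \tag{1}$$

**The noise operator.** For $\rho\in(0,1)$, let
$$T_\rho F(g)=\mathbb E_{g'\sim\gamma}\,F\big(\rho g+\sqrt{1-\rho^2}\,g'\big).$$
If $F\in L^2(\gamma)$, the expectation converges absolutely at every $g$, and $T_\rho F$ is smooth. The operator multiplies the degree-$j$ Hermite component of $F$ by $\rho^j$. We apply it to vector-valued maps coordinatewise.

### 5.2 Smoothing the Transport Map

The following lemma is the core of the upper bound.

**Lemma 2 (Pointwise Domination).** *Let $p$ be a log-concave density with triangular map $\Phi$. Let $s>0$, $\rho=e^{-s}$ and $G=T_\rho\Phi$. For $g\sim\gamma$, the vector $G(g)$ has a density $q$ with*
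$$q\le e^{2sd}\,p .$$

*Proof.* Log-concave densities have finite second moments, so $\Phi\in L^2(\gamma)$ and $G$ is smooth. The coordinate $G_i$ depends only on $g_1,\dots,g_i$. For $a<b$, the fundamental theorem of calculus and Tonelli's theorem give
$$G_i(g_{<i},b)-G_i(g_{<i},a)=\rho\int_a^bT_\rho[\partial_i\Phi_i](g_{<i},t)\,dt>0 .$$
Hence $G$ is injective. Moreover, for almost every $g$, each $T_\rho[\partial_i\Phi_i](g)$ is finite and equals $\partial_iG_i(g)/\rho$.

Fix such a $g$. The function
$$H(x,u)=\log p(x)+\sum_{i=1}^d\log u_i$$
is concave on the open convex set $\Omega\times(0,\infty)^d$. By (1), its value at $(\Phi,\partial_1\Phi_1,\dots,\partial_d\Phi_d)$ is $\log\gamma$. Jensen's inequality, applied to the expectation that defines $T_\rho$, gives
$$\log p(G(g))+\sum_{i=1}^d\log\frac{\partial_iG_i(g)}{\rho}\ \ge\ T_\rho[\log\gamma](g)=\log\gamma(g)+\frac{1-\rho^2}{2}\big(|g|^2-d\big).$$
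The last term is at least $-sd$, because $1-\rho^2\le2s$. The Jacobian of $G$ is triangular, so
$$\gamma(g)\le e^{2sd}\,p(G(g))\det\nabla G(g)\qquad\text{for almost every }g.$$

Let $E$ be a Borel set. Integrating over $G^{-1}(E)$ and changing variables under the injective smooth map $G$ yields $\Pr[G(g)\in E]\le e^{2sd}\int_Ep$. ∎

We now replace $G$ by a member of a finite family that does not depend on $p$.

**Lemma 3 (A Universal Family).** *Let $\varepsilon$ and $\Lambda$ be as in Theorem 1. There are a number $1\le B\le e^{C\Lambda}$ and a finite family $\mathcal H$ of probability densities, with $\log|\mathcal H|\le e^{C\Lambda}$, such that for every round log-concave $p$ some $h^\star\in\mathcal H$ satisfies*
$$\int\min\{h^\star,Bp\}\ge1-\varepsilon/4 .$$

*Proof.* Set
$$s=\frac\Lambda d,\qquad\tau=\frac{\varepsilon}{160d^2},\qquad k=\Big\lceil\frac1s\log\frac{\sqrt{3d}}\tau\Big\rceil,\qquad B=4C_0d\,e^{2sd}.$$
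Let $U$ be uniform on the ball of radius $1/20$ about the origin, independent of $g\sim\gamma$. For a map $P:\mathbb R^d\to\mathbb R^d$, let $h_P$ be the density of
$$(1-1/d)\,P(g)+U/d .$$

**The family.** Polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $k$ form a subspace of $L^2(\gamma;\mathbb R^d)$ of dimension at most $(d+1)^{k+1}$. Let $\mathcal P$ be a minimum-size $\tau$-net of its ball of radius $\sqrt{3d}$, and let $\mathcal H=\{h_P:P\in\mathcal P\}$. The volumetric bound on nets gives
$$\log|\mathcal H|\le(d+1)^{k+1}\log(3\sqrt{3d}/\tau).$$
We have $(k+1)\log(d+1)\le C\log d+Cd\log d\log(d/\varepsilon)/\Lambda\le C\Lambda$. Also $\log d\le\Lambda$ and $\log(d/\varepsilon)\le\Lambda^2$. Hence both $\log|\mathcal H|$ and $B$ are at most $e^{C\Lambda}$.

**Domination of $h_G$.** Let $G$ and $q$ be as in Lemma 2. Suppose $y=(1-1/d)x+u/d$ with $|u|\le1/20$. Log-concavity and roundness give
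$$p(y)\ge p(x)^{1-1/d}\,p(u)^{1/d}\ge\frac{p(x)}{C_0d}.$$
Since $(1-1/d)^{-d}\le4$, it follows that
$$h_G(y)=(1-1/d)^{-d}\ \mathbb E_U\,q\Big(\frac{y-U/d}{1-1/d}\Big)\le Bp(y).$$

**Approximation of $h_G$.** Roundness gives $\|\Phi\|_{L^2(\gamma)}\le\sqrt{3d}$. So the Hermite truncation of $G$ at degree $k$ has norm at most $\sqrt{3d}$, and it lies within $e^{-sk}\sqrt{3d}\le\tau$ of $G$. Some $P\in\mathcal P$ therefore has $\mathbb E|P(g)-G(g)|\le2\tau$.

Two balls of radius $r$ whose centers are at distance $t\le r$ both contain a common ball of radius $r-t$. Their uniform distributions are thus within total variation distance $dt/r$, and this bound is trivial for $t>r$. Conditioning on $g$ and taking $r=1/(20d)$, we obtain
$$\mathrm{TV}(h_P,h_G)\le20d^2\cdot2\tau=\varepsilon/4 .$$
Hence $\int\min\{h_P,Bp\}\ge\int\min\{h_P,h_G\}\ge1-\varepsilon/4$. ∎

### 5.3 Estimating the Integral

We do not know which member of $\mathcal H$ lies inside the support of $f$. However, mass outside the support only lowers the expectation of $h/f$, so we can maximize over the family.

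> **Algorithm 1: Estimator for Theorem 1**
>
> **Input:** evaluated samples from $f$, and an accuracy $\varepsilon$.
>
> 1. Apply the affine map of Lemma 1. Rescale $f$ by its determinant so that $Z$ is unchanged.
> 2. Take $B$ and $\mathcal H$ from Lemma 3. Draw $N=\lceil CB\varepsilon^{-2}\log(2|\mathcal H|)\rceil$ fresh samples $X_1,\dots,X_N$.
> 3. For $h\in\mathcal H$ and $z\ge0$, define
> $$A_h(z)=\frac1N\sum_{j=1}^N\min\Big\{\frac{z\,h(X_j)}{f(X_j)},\ 2B\Big\}.$$
> 4. Output the least $\widehat Z$ with $\max_hA_h(\widehat Z)\ge1$, together with a maximizer $\widehat h$. If there is no such value, report failure.

*Proof of Theorem 1.* The sample bound follows from Lemma 3. Condition on Step 1 producing a round density. Each $A_h$ is continuous and nondecreasing, and
$$\mathbb E A_h(z)=\int\min\{(z/Z)\,h,\ 2Bp\}\le z/Z. \tag{2}$$

Let $z_\pm=(1\pm\varepsilon)Z$. At these two values, each summand of $A_h$ lies in $[0,2B]$ and has mean at most $3/2$, so its variance is at most $3B$. By Bernstein's inequality and a union bound, with probability at least $0.99$,
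$$|A_h(z_\pm)-\mathbb EA_h(z_\pm)|\le\varepsilon/4\qquad\text{for all }h\in\mathcal H .$$
Assume that this event holds. By (2), $\max_hA_h(z_-)\le1-3\varepsilon/4<1$. For the density $h^\star$ of Lemma 3,
$$A_{h^\star}(z_+)\ge(1+\varepsilon)\int\min\{h^\star,Bp\}-\frac\varepsilon4\ge(1+\varepsilon)\Big(1-\frac\varepsilon4\Big)-\frac\varepsilon4>1 .$$
Hence $z_-<\widehat Z\le z_+$.

Finally, $A_{\widehat h}(z_+)\ge A_{\widehat h}(\widehat Z)\ge1$. By (2),
$$(1+\varepsilon)\int\min\{\widehat h,2Bp\}\ge\mathbb EA_h(z_+)\big|_{h=\widehat h}\ge1-\varepsilon/4 ,$$
which gives the second claim. ∎

## 6 Lower Bounds

In this section, $C_1$ is a sufficiently large universal constant.

**Theorem 2 (Lower Bound for Volume).** *If $C_1\log d\le L\le\sqrt d$, no estimator estimates volume within a factor $\exp(d/(40L))$ from at most $\exp(L/500)$ points.*

**Theorem 3 (Lower Bound for Entropy).** *There is $c>0$ such that the following holds for all large $d$. No estimator that sees at most $e^{cd}$ samples, without function values, estimates the differential entropy of every log-concave density on $\mathbb R^d$ within $\pm1$ with probability $2/3$.*

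### 6.1 Two Random Convex Bodies

Fix $L$ with $C_1\log d\le L\le d/C_1$, and set
$$M=d/L,\qquad\Delta=M/16,\qquad v(x)=(|x|^2-d)/2 .$$
Then $C_1\le M\le d/2000$.

Let $\Pi$ be a Poisson process of points $(\xi,a)\in\mathbb R\times\mathbb R^d$ with intensity $e^{-\xi}d\xi\otimes\mathcal N(0,I/(2M))$. Define the random convex function
$$\Psi(x)=\sup_{(\xi,a)\in\Pi}\big(\xi+\langle a,x\rangle\big).$$
Let $\chi_1(z)=z$ and $\chi_2(z)=\log\big(2\cosh(\max\{z,0\})\big)$. For $i\in\{1,2\}$, let
$$K_i=\Big\{x:\ \Psi(x)+\chi_i\Big(\frac{v(x)}{2M}\Big)\le\frac d{4M}-\log\Delta\Big\}.$$

Both $\chi_i$ are convex and nondecreasing, and $v$ is convex. So both sets are closed and convex. They are also bounded, because $\chi_i(z)\ge z$ and $\Psi$ dominates an affine function. Thus $K_i$ is a convex body whenever it has positive volume.

Define $\lambda_i(v)=\Delta\exp\big(v/(2M)+\chi_i(v/(2M))\big)$. Explicitly,
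$$\lambda_1(v)=\Delta e^{v/M},\qquad\lambda_2(v)=\begin{cases}\lambda_1(v)+\Delta,&v\ge0,\\ 2\Delta e^{v/(2M)},&v\le0.\end{cases} \tag{3}$$
We abbreviate $\lambda_i(v(x))$ to $\lambda_i(x)$. The next three lemmas hold for both values of $i$, so we drop the index.

**Lemma 4 (Membership Probabilities).** *We have $\Pr[x\in K]=e^{-\lambda(x)}$. For any $x_1,\dots,x_n$,*
$$\Pr[x_1,\dots,x_n\in K]\le\exp\Big(-\sum_j\lambda(x_j)+\sum_{j<l}\omega(x_j,x_l)\Big),$$
*where $\omega(x,y)=\sqrt{\lambda(x)\lambda(y)}\ e^{-|x-y|^2/(16M)}$.*

*Proof.* Let $w_x(a)=\lambda(x)\exp\big(\langle a,x\rangle-|x|^2/(4M)\big)$, so that $\mathbb E_aw_x=\lambda(x)$. By the definition of $K$, a point $x$ belongs to $K$ exactly when no $(\xi,a)\in\Pi$ has $e^{-\xi}<w_x(a)$. The Poisson void probability gives
$$\Pr[x_1,\dots,x_n\in K]=\exp\big(-\mathbb E_a\max_jw_{x_j}\big).$$
The case $n=1$ is the first claim.

Nonnegative numbers satisfy $\max_jw_j\ge\sum_jw_j-\sum_{j<l}\sqrt{w_jw_l}$. The Gaussian moment generating function gives $\mathbb E_a\sqrt{w_xw_y}=\omega(x,y)$. Together these prove the second claim. ∎

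Let
$$m=\mathbb E\,\mathrm{vol}(K)=\int e^{-\lambda(x)}dx,\qquad\nu=e^{-\lambda}/m,\qquad S=\{x:\ |x|^2\ge d/2,\ \lambda(x)\le d/160\}.$$
Note that $\nu$ is a rotation-invariant probability density.

**Lemma 5 (Radial Profile).** *We have $\nu(v\le0)\le e^{-M/4}$ and $\nu(S^c)\le2e^{-d/400}$.*

*Proof.* Under $\nu$, the variable $v$ has density $\varphi(v)\propto(d+2v)^{d/2-1}e^{-\lambda(v)}$ on $(-d/2,\infty)$. Thus
$$(\log\varphi)'(v)=\frac{d-2}{d+2v}-\lambda'(v).$$
For $v\le M$, the first term is at least $1/2$, and (3) gives $\lambda'(v)\le e/16<1/4$. So $\varphi(v)\le e^{-t/4}\varphi(v+t)$ whenever $t\ge0$ and $v+t\le M$. Integrating with $t=M$ proves the first claim. Integrating with $t=d/4$ gives
$$\nu(|x|^2<d/2)=\nu(v<-d/4)\le e^{-d/16}.$$

Now suppose $\lambda(v)>d/160$. Then $v\ge M$, since $\lambda(M)<M\le d/2000$. On $[v-M,v]$ the first term of the derivative is at most $1$. Using (3),
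$$\log\frac{\varphi(v)}{\varphi(v-M)}\le M-(1-e^{-1})\lambda_1(v)\le M-0.63\Big(\frac d{160}-\frac M{16}\Big)\le-\frac d{400}.$$
Integrating gives $\nu(\lambda>d/160)\le e^{-d/400}$. ∎

### 6.2 Points from One Body Look Independent

Draw $K$, and then draw $X_1,\dots,X_N$ independently and uniformly from it. If $K$ has volume zero, draw them from the unit ball instead.

**Lemma 6 (Decoupling).** *We have $\Pr[m/2\le\mathrm{vol}(K)\le100m]\ge0.98$. If $N\le e^{L/500}$, the law of $(X_1,\dots,X_N)$, averaged over $K$, is within total variation distance $0.01$ of $\nu^{\otimes N}$.*

*Proof.* Let $\delta=e^{-L/200}$ and $\eta=d\,e^{-L/32}$. The numerical inequalities below use only that $C_1\log d\le L\le d/C_1$ with $C_1$ large. In particular, $\eta\le\delta$, and $\nu(S^c)\le\delta/2$ by Lemma 5.

Call $x,y$ *close* if $\langle x,y\rangle>|x||y|/2$. By rotation invariance and the spherical cap bound [Bal97, Lemma 2.2], two independent points from $\nu$ are close with probability at most $e^{-d/8}$. For $x,y\in S$ we always have $\omega(x,y)\le d/160$. If they are not close, then $|x-y|^2\ge|x||y|\ge d/2$, and so $\omega(x,y)\le\eta$.

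**Concentration of the volume.** Let $W=\mathrm{vol}(K\cap S)$. Then $\mathbb EW=m\,\nu(S)\ge(1-\delta/2)m$. Lemma 4 with $n=2$ gives
$$\frac{\mathrm{Var}\,W}{m^2}\le\iint_{S\times S}(e^{\omega}-1)\,d\nu\,d\nu\le2\eta+e^{d/160-d/8}\le e^{-L/40}.$$
Let $\mathcal E$ be the event $\mathrm{vol}(K)\ge(1-\delta)m$. By Chebyshev's inequality, $\Pr[\mathcal E^c]\le4\delta^{-2}e^{-L/40}\le\delta$. Markov's inequality gives $\Pr[\mathrm{vol}(K)>100m]\le0.01$, which proves the first claim.

**Comparison of the laws.** For $n\le N$ and every Borel set $E\subseteq(\mathbb R^d)^n$, Lemma 4 gives
$$\begin{aligned}\Pr[\mathcal E,\ (X_1,\dots,X_n)\in E]&\le\frac1{((1-\delta)m)^{n}}\int_E\Pr[x_1,\dots,x_n\in K]\,dx\\&\le(1-\delta)^{-n}\int_Ee^{\sum_{j<l}\omega(x_j,x_l)}\,d\nu^{\otimes n}.\end{aligned} \tag{4}$$
Taking $n=1$ shows that $\Pr[\mathcal E,\ X_1\notin S]\le\delta$. Taking $n=2$ shows that
$$\Pr[\mathcal E,\ X_1,X_2\text{ lie in }S\text{ and are close}]\le4e^{d/160-d/8}\le\delta .$$

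Let $\mathcal T$ be the set of tuples in $S^N$ with no close pair. By a union bound, $\mathcal E$ holds and the sample lies in $\mathcal T$, except with probability at most $3N^2\delta$. Applying (4) to $E\cap\mathcal T$, we get
$$\Pr[(X_1,\dots,X_N)\in E]\le3N^2\delta+e^{2N\delta+N^2\eta}\,\nu^{\otimes N}(E)\le\nu^{\otimes N}(E)+9N^2\delta .$$
This holds for every $E$, and $9N^2\delta\le9e^{-L/1000}\le0.01$. ∎

### 6.3 Proofs of the Lower Bounds

We now restore the index $i$.

*Proof of Theorem 2.* The hypothesis implies $L\le d/C_1$ and $M\ge L$. By (3),
$$e^{-\lambda_2}=e^{-\Delta}e^{-\lambda_1}\qquad\text{on }\{v>0\}.$$
So $\nu_1$ and $\nu_2$ have the same conditional law on $\{v>0\}$. By Lemma 5,
$$\mathrm{TV}(\nu_1,\nu_2)\le e^{-M/4}\qquad\text{and}\qquad m_2\le2e^{-\Delta}m_1 .$$
By Lemma 6, the laws of $N\le e^{L/500}$ points from $K_1$ and from $K_2$ are within total variation distance $0.02+Ne^{-M/4}\le0.03$.

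Suppose an estimator achieves the factor $A=e^{M/40}$. By Lemma 6, each of the following holds with probability at least $2/3-0.02$:
$$\widehat V\ge\frac{m_1}{2A}\ \text{ on points from }K_1,\qquad\widehat V\le200Ae^{-M/16}m_1\ \text{ on points from }K_2 .$$
Since $400A^2<e^{M/16}$, the two ranges are disjoint. The two laws are then at distance at least $1/3-0.04$, a contradiction. ∎

*Proof of Theorem 3.* Take $L=d/C_1$, so that $M=C_1$. The density $\nu_1$ is log-concave, because $x\mapsto\lambda_1(x)$ is convex. By Lemma 5, its entropy is
$$\log m_1+\mathbb E_{\nu_1}\lambda_1\ \ge\ \log m_1+\Delta\,\nu_1(v>0)\ \ge\ \log m_1+C_1/32 .$$
With probability at least $0.98$, the set $K_1$ is a convex body whose uniform density has entropy at most $\log m_1+\log100$. The two entropies then differ by more than $2$.

An estimator with error at most $1$ would therefore distinguish $\nu_1^{\otimes N}$ from $N$ points of $K_1$ with advantage at least $1/3-0.02$. For $N\le\exp(d/(500C_1))$, this contradicts Lemma 6. ∎

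## 7 Conclusion

The number of random points needed to estimate the volume of a convex body lies between $\exp(c\sqrt d)$ and $\exp(C\sqrt d\log d)$, and the same holds for log-concave integrals from evaluated samples. Three questions remain. Our estimator searches a family of doubly exponential size, and we do not know whether running time $\exp(\widetilde O(\sqrt d))$ is possible. We also do not know whether the factor $\log d$ in the exponent is necessary. Finally, Theorem 2 gives a trade-off between sample size and approximation factor for $L\ll\sqrt d$, and a matching upper bound in that range is open.

## Appendix A: The Proof of Lemma 1

We use the following facts from [LV07, Section 5]. If $X$ has a log-concave density $p$ on $\mathbb R^d$ with mean zero and identity covariance, then
$$\sup p\le2^{8d}d^{d/2},\qquad p(u)\ge2^{-8d}\ \text{ for }|u|\le1/9,\qquad\mathbb E\langle\theta,X\rangle^4\le C\ \text{ for }|\theta|=1 .$$

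Let $\widehat\mu$ and $\widehat\Sigma$ be the empirical mean and covariance of $n$ samples, and use the map $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat\mu)$. An affine change of the original coordinates alters the resulting distribution only by an orthogonal map. So we may assume that the true mean is zero and the true covariance is the identity.

We have $\mathbb E|\widehat\mu|^2=d/n$. By the fourth-moment bound, the empirical second-moment matrix has expected squared Frobenius error at most $Cd^2/n$. Taking $n$ to be a large multiple of $d^2$, Markov's inequality gives, with probability at least $0.99$,
$$|\widehat\mu|\le1/100\qquad\text{and}\qquad\tfrac12I\preceq\widehat\Sigma\preceq\tfrac32I .$$

On this event, the transformed vector has second moment at most $2(d+10^{-4})\le3d$. The ball of radius $1/20$ in the new coordinates lies inside the original ball of radius $\sqrt{3/2}/20+1/100<1/9$. There the density is at least $2^{-16d}d^{-d/2}\ge(C_0d)^{-d}$ times its supremum, and this ratio is affine invariant. Hence the transformed density is round. ∎
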